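# Option bounds from variance prices: Blackwell meets Azéma and Yor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of super-replicating a European option when all claims on realized variance are traded and the stock price may jump arbitrarily. DeMarzo, Kremer and Mansour proposed to bound this cost by averaging their fixed-variance bound. We show that the average is not a valid bound. We replace it with an explicit formula: the value of the option when the stock drifts and then jumps once. For every variance distribution and every strike, a modified Blackwell strategy bounds the cost by an explicit multiple of this formula. With additive price changes the multiple is $2e$, and the result yields a Burkholder–Davis–Gundy inequality with no moderate-growth condition. With log returns the multiple depends on the upper tail of volatility, and it is uniform in the strike when volatility is bounded. In that model, variance prices improve on Merton's trivial bound if and only if the exponential of realized volatility has a finite price.

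*JEL classification:* C73; D81; G13

*Keywords:* Approachability; Regret minimization; Variance derivatives; Arbitrage bounds; Martingale inequalities

## 1. Introduction

The theory of regret minimization, which goes back to Hannan (1957) and Blackwell (1956), produces strategies whose guarantees hold on every sequence of outcomes. DeMarzo, Kremer and Mansour (2016), henceforth DKM, observed that in a financial market such guarantees are arbitrage bounds. They studied the least cost $V^*(S_0,K,q^2)$ of super-replicating a call on all price paths whose squared log returns sum to at most $q^2$.

A known cap on variance is still an assumption. The appeal of this particular assumption is that variance is traded, so market prices should be able to replace it. Let $Q$ be realized volatility, the square root of realized variance, and let $P$ be the distribution of $Q$ implied by the variance market. In their Eq. (34), DKM assert that every arbitrage-free call price is at most

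$$\int V^*(S_0,K,q^2)\,dP(q). \tag{1}$$

This assertion is false. The hedge behind $V^*$ depends on $q$, and the trader must choose her stock positions before she learns $q$. Our goal is to find what variance prices do imply.

The answer is built from the quantiles of $P$. Let $T$ be a standard exponential random variable, and let $s$ be the nondecreasing right-continuous function for which $s(T)$ has distribution $P$. Normalize $S_0=1$. For a strike $K\ge1$, define

$$V(K)=K\int_{t_K}^\infty\tanh\frac{s(t)}2\,e^{-t}dt,\qquad\text{where}\quad\int_0^{t_K}\big(1-e^{-s(t)}\big)dt=\ln K. \tag{2}$$

This is the value of the call when the stock drifts toward the strike under the threat of a single crash of growing size, and makes one fair jump if it arrives. Formula (1) treats each level of volatility as a separate world. In (2), the paths with low volatility crash early, and their losses finance the rise of the others.

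Write $C(K|P)$ for the super-replication cost. Our main results are as follows.

1) For every $P$ and every $K\ge1$,
$$V(K)\le C(K|P)\le e^{1+s(t_K)}K\int_{t_K}^\infty\big(e^{s(t)}-1\big)e^{-t}dt,$$
with a similar result for puts. If $Q\le\bar q$, the two sides differ by a factor of at most $e^{1+\bar q}(1+e^{\bar q})$, whatever the strike (Proposition 4).

2) With additive price changes, the usual setting of regret minimization, the corresponding factor is $2e$ for all distributions and strikes. The same distribution prices every piecewise linear convex payoff up to universal constants (Proposition 3).

3) Under a slope condition on the quantiles we obtain a much tighter bound for calls (Proposition 5). In our example it lies within 7% of (2).

4) Formula (1) can fail by a factor of more than two at the money. For gamma or lognormal variance, among many other distributions, $V(K)$ has a positive limit as $K\to\infty$, whereas (1) tends to zero even if volatility is scaled up by any constant (Proposition 6).

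5) For $K\ge1$, we have $C(K|P)<S_0$ if and only if $Ee^Q<\infty$ (Proposition 7).

We do not determine $C(K|P)$ exactly. The first two results rest on a related claim that we do price exactly, for every $P$ (Proposition 2).

### 1.1. Relationship to regret minimization and martingale inequalities

Our main strategy has two ingredients. One is the gradient rule of Blackwell (1956) and Hart and Mas-Colell (2000), in the portfolio form given by DKM, with regrets truncated at zero as in Tammelin (2014). The other is the practice of scaling a position by a function of a running maximum, due to Azéma and Yor (1979) and used for robust hedging by Hobson (1998). The Azéma–Yor identity breaks down when the maximum jumps. The new step is to pay for these jumps out of the slack in Blackwell's inequality.

Pathwise guarantees imply martingale inequalities; see Beiglböck and Siorpaes (2015) and Rakhlin and Sridharan (2017). Burkholder, Davis and Gundy (1972) bound a martingale by its square function for convex functions of moderate growth. Sharp constants are known for certain moments (Burkholder, 1988; Osękowski, 2005), and Stolyarov et al. (2022) give sharp estimates when the square function is bounded. For general distributions, Jiao et al. (2023) obtain bounds through the same integral of the quantile function that appears below, but with an unspecified constant multiplying the martingale. Such a constant changes the exponential rate at which option prices decay. We remove it, at the cost of a factor $e$ outside the expectation.

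### 1.2. Relationship to the option pricing literature

With continuous paths, a time change turns our problem into optimal stopping with a prescribed distribution for the stopping time. That reduction is not available with jumps. Table 1 lists the closest work.

**Table 1.** Robust bounds involving realized variance.

| | Information | Jumps | Result |
|---|---|---|---|
| Mykland (2000) | cap on variance | no | Black–Scholes bound |
| DKM | cap on variance | yes | recursion and explicit bounds |
| Hobson and Klimmek (2012) | option prices | yes | bounds on variance swaps |
| Bayraktar and Miller (2019); Beiglböck et al. (2018) | distribution of variance | no | control problem; stopping barriers |
| This paper | distribution of variance | yes | explicit two-sided bounds |

Martingales with a single jump are familiar extremal examples (Dubins and Gilat, 1978; Pittenger, 1979; Hobson and Klimmek, 2012). When $Q$ is constant, (2) is the lower bound in DKM's Proposition 10.

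## 2. Gradient strategies and variance claims

### 2.1. A trading model with a variance market

There are $N$ periods and the interest rate is zero. A price path is any $r\in\mathbb R^N$. For $0\le n\le N$, put

$$x_n=\sum_{i\le n}r_i,\qquad q_n=\Big(\sum_{i\le n}r_i^2\Big)^{1/2}.$$

A trading strategy chooses positions $\pi_n$ as functions of $r_1,\dots,r_{n-1}$. Its gain is $G_n=\sum_{i\le n}\pi_i\rho(r_i)$. We consider two versions.

* In the *log model*, which is that of DKM, the stock price is $S_n=e^{x_n}$ and $\rho(r)=e^r-1$.
* In the *additive model*, the price is $x_n$ and $\rho(r)=r$.

Let $g(y)=-\rho(-y)$ be the loss from a crash of size $y$. Thus $g(y)=1-e^{-y}$ in the log model and $g(y)=y$ in the additive model.

A *variance claim* is a continuous function $\psi$. It pays $\psi(q_N)$ and costs $\int\psi\,dP$. It *hedges* a payoff $F$ if, for every $N$, some trading strategy satisfies

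$$\psi(q_N)+G_N\ge F\quad\text{on every price path.}$$

Let $C(F|P)$ be the infimum of the costs of such claims. All our payoffs are nonnegative continuous functions of $x_N$, of $\max_nx_n$, or of $\max_n(x_n-q_n)$. We exclude the trivial case $Q\equiv0$.

In the log model, $C(K|P)$ refers to the call if $K\ge1$ and to the put if $K<1$. The remaining options follow by put–call parity. For $K\ge1$ we take the smallest $t_K$ in (2). For $K<1$ we define $V(K)$ by the same integral, with $t_K$ determined by $\int_0^{t_K}\rho(s(t))dt=-\ln K$.

We will often use the following fact. If $f\ge0$, $f(0)=0$ and $f(y)/y^2$ is nondecreasing, then

$$\sum_nf(|r_n|)\le f(q_N). \tag{3}$$

### 2.2. Price paths with one jump

Let $j\ge0$ be a locally bounded measurable function such that $j(T)$ has distribution $P$. Let $\beta$ be measurable, with $-\rho(j)\le\beta\le g(j)$. In the *one-jump model* $(j,\beta)$, we have $x(t)=\int_0^t\beta$ for $t<T$. At time $T$, $x$ jumps up by $j(T)$ with probability

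$$\frac{g(j(T))-\beta(T)}{g(j(T))+\rho(j(T))},$$

and otherwise jumps down by $j(T)$. If $j(T)=0$ it does not move. After $T$ it is constant.

The jump arrives at rate one and has expected return $-\beta$, so the price is a martingale. Its realized volatility has distribution exactly $P$. The clock $1-e^{-t}$ places the model on a finite time interval.

**Proposition 1.** *In either model, $C(F|P)$ is at least the expected payoff in any one-jump model. In the log model, $C(K|P)\ge V(K)$ for every $K>0$.*

**Proof.** Let $\psi$ hedge $F$. Taking expectations over a single fair move of size $\pm y$ shows that $\psi(y)\ge0$.

Fix a horizon $\bar t$ and sample the model at $N$ equally spaced dates. Positions up to the jump are deterministic, and returns after it vanish. Hence $G_N$ is bounded and has mean zero. As $N\to\infty$, $q_N$ converges boundedly to $j(T)1_{T\le\bar t}$, and the payoff converges to that of the path stopped at $\bar t$. The expectation of the latter is therefore at most $\int\psi\,dP+e^{-\bar t}\psi(0)$. Let $\bar t\to\infty$ and apply Fatou's lemma.

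For the second claim take $j=s$. Before $t_K$, set $\beta=g(s)$ for a call and $\beta=-\rho(s)$ for a put. After $t_K$, set $\beta=0$. If $T<t_K$ the option expires worthless. If $T>t_K$, the stock jumps from $K$ and the expected payoff is $Kg(s)\rho(s)/(g(s)+\rho(s))=K\tanh(s/2)$, with $s=s(T)$. □

### 2.3. The high-water-mark gradient strategy

In the one-jump model $(s,g(s))$ the jump is always a crash. The path rises along

$$\xi(t)=\int_0^tg(s(v))\,dv,$$

and the supremum of $x-q$ is $\xi(T)$. We now show that this model is exactly the worst case for every call on that supremum.

**Proposition 2.** *In either model, for every $P$ and $\tau\ge0$, the variance claim*

$$\psi_\tau(y)=e^{-\tau}g(y)+\int_0^\tau e^{t-\tau}\big(g(y)-g(s(t))\big)^+dt \tag{4}$$

*hedges the payoff $\big(\max_n(x_n-q_n)-\xi(\tau)\big)^+$. Its cost is*

$$E\psi_\tau(s(T))=\int_\tau^\infty g(s(t))e^{-t}dt=E\big(\xi(T)-\xi(\tau)\big)^+, \tag{5}$$

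*and no hedge is cheaper.*

**Proof.** Since $s$ is nondecreasing,

$$\psi_\tau(s(T))=e^{\min(T,\tau)-\tau}g(s(T))-\int_0^{\min(T,\tau)}e^{t-\tau}g(s(t))\,dt.$$

Taking expectations gives (5), and Proposition 1 shows that no hedge is cheaper. It remains to construct the strategy.

*The state.* Put $\kappa=\xi(\tau)$. For $X\ge0$ define

$$t(X)=\sup\{t:\xi(t)\le X\},\quad\sigma(X)=s(t(X)),\quad a(X)=e^{\min(t(X)-\tau,\,0)},\quad w(X)=\int_0^Xa.$$

The function $t(\cdot)$ is continuous and concave, and $\sigma$ is nondecreasing and right-continuous. The function $a$ is absolutely continuous, with $a'=a/g(\sigma)$ almost everywhere on $(0,\kappa)$ and $a=1$ on $[\kappa,\infty)$.

The strategy keeps a nondecreasing mark $X$ and two regrets $L_1,L_2\ge0$, one to the stock and one to the mark. All three start at zero. After each period $n$ they will satisfy

* (a) $x_n\le X+L_1-L_2$;
* (b) $L_1^2+L_2^2\le q_n^2$;
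* (c) $G_n\ge w(X)-a(X)g(L_2)$;
* (d) $X\ge\kappa$ or $L_1\le\rho(\sigma(X))$.

*The trade.* Let $\theta=L_1/(L_1+L_2)$, with $\theta=1/2$ if both regrets vanish. Take the position

$$\pi=\theta\,a(X)\,g'(L_2).$$

When the return $r$ is observed, put $\hat L_1=L_1+(1-\theta)r$ and $\hat L_2=L_2-\theta r$. Then (a) holds for $(X,\hat L_1,\hat L_2)$. So does (c), because convexity of $\rho$ gives

$$g(L_2)-g(\hat L_2)=g'(L_2)\rho(\theta r)\le\theta g'(L_2)\rho(r).$$

The choice of $\theta$ cancels the cross term in the squared norm, so

$$\hat L_1^2+\hat L_2^2=L_1^2+L_2^2+r^2-2\theta(1-\theta)r^2. \tag{6}$$

If $\hat L_2\ge0$, move to $(X,\hat L_1^+,\hat L_2)$. This state satisfies (a)–(c).

*Passing the mark.* Suppose instead that $\hat L_2=-d<0$. Then $r>0$ and $d\le\theta r$. Put

$$R=\sqrt{L_1^2+d^2},\qquad\varphi=L_1+d-R\in[0,d],$$

and move to $(X+\varphi,\ (1-\theta)r+R,\ 0)$. The right side of (a) is unchanged. Using $R\le L_1+d$, then $d\le\theta r$ and (6), we get

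$$\big((1-\theta)r+R\big)^2\le\hat L_1^2+d^2+2(1-\theta)rd\le L_1^2+L_2^2+r^2.$$

This gives (b). For (c) we need

$$w(X+\varphi)\le w(X)+a(X)\rho(d). \tag{7}$$

If $X\ge\kappa$, this follows from $\varphi\le d\le\rho(d)$. If $L_1=0$, it follows from $\varphi=0$. Otherwise put $b=\rho(\sigma(X))$ and $\gamma=g(\sigma(X))$, so that $0<L_1\le b$ by (d). Since $a(X+z)\le a(X)e^{z/\gamma}$ for $z\ge0$, it suffices to prove

$$\varphi\le\gamma\ln\big(1+\rho(d)/\gamma\big).$$

Both sides vanish at $d=0$. The derivative of the right side in $d$ is $b/(b+g(d))$ in both models. The derivative of the left side is

$$1-\frac dR\le\frac{L_1}{L_1+d}\le\frac b{b+g(d)}.$$

This proves (7).

*Restoring (d).* If the new state violates (d), rotate $(L_1,L_2)$ along its circle toward the $L_2$-axis, and raise $X$ so that $X+L_1-L_2$ stays fixed. Stop at the first point where (d) holds. Such a point exists because $\sigma$ is right-continuous and (d) holds when $L_1=0$.

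The rotation preserves (a) and (b), and along it $dL_2/dX=L_1/(L_1+L_2)$. In both models $1-g(y)/g(\sigma)=g'(y)\big(1-\rho(y)/\rho(\sigma)\big)$. Hence, almost everywhere,

$$\frac d{dX}\big[w(X)-a(X)g(L_2)\big]=a(X)g'(L_2)\left[\frac{L_2}{L_1+L_2}-\frac{\rho(L_2)}{\rho(\sigma(X))}\right].$$

This is nonpositive, because $L_1>\rho(\sigma(X))$ and $L_2\le\rho(L_2)$. So (c) is preserved too, and the induction is complete.

*The final payoff.* Let $X$ be the final mark and $u=\min(t(X),\tau)$. By (a) and (b), $\max_n(x_n-q_n)\le X$. We also have

$$a(X)=e^{-\tau}+\int_0^ue^{t-\tau}dt,\qquad w(X)=(X-\kappa)^++\int_0^ue^{t-\tau}g(s(t))\,dt.$$

By (b) and (c), it follows that $G_N\ge w(X)-a(X)g(q_N)\ge(X-\kappa)^+-\psi_\tau(q_N)$. □

The hedge (4) is a static strip of options on $g(Q)$, struck at the market's quantiles.

### 2.4. Price bounds for additive payoffs

To pass from $x_n-q_n$ to $x_n$ we must add back the realized volatility. The next lemma shows that this costs only a constant factor.

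**Lemma 1.** *Let $f\ge0$ be nondecreasing. Let $\zeta$ be continuous, nondecreasing and unbounded, with $\zeta(0)=0$. For $k\ge0$ and $c>0$ there are $\tau,m\ge0$ such that*

$$\zeta(\tau)+cm=k,\qquad f\le m\text{ on }[0,\tau),\qquad f\ge m\text{ on }(\tau,\infty). \tag{8}$$

*If in addition $\zeta(t)=\int_0^tf$ and $\zeta(t')=k$, then every pair satisfying (8) obeys*

$$\int_\tau^\infty\big[f+c(f-m)\big]e^{-t}dt\le e^c\int_{t'}^\infty fe^{-t}dt. \tag{9}$$

**Proof.** For (8), take $\tau=\inf\{t:\zeta(t)+cf(t)\ge k\}$ and $m=(k-\zeta(\tau))/c$. The left side of (9) equals

$$E\big(\zeta(T)+cf(T)-k\big)^+\le E\big(\zeta(T+c)-k\big)^+\le e^cE\big(\zeta(T)-k\big)^+,$$

and the last expression is the right side of (9). □

**Proposition 3.** *In the additive model, let $Z=\int_0^Ts(t)\,dt$.*

*(i) For every $P$ and $k\ge0$,*

$$\tfrac12E(Z-k)^+\le C\big((x_N-k)^+\,\big|\,P\big)\le C\big((\max_nx_n-k)^+\,\big|\,P\big)\le e\,E(Z-k)^+.$$

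*(ii) If $EQ<\infty$ and $f\ge0$ is convex and piecewise linear with $f(0)=0$, then*

$$\tfrac1{24}\max\{Ef(Z),Ef(-Z)\}\le C\big(f(x_N)\,\big|\,P\big)\le e\,\big[Ef(Z)+Ef(-Z)\big].$$

*(iii) Let $0=M_0,\dots,M_N$ be a real martingale whose square function $\big(\sum(\Delta M_n)^2\big)^{1/2}$ has distribution $P$. For every nondecreasing convex $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$,*

$$E\Phi(\max_nM_n)\le e\,E\Phi(Z). \tag{10}$$

**Proof.** Choose $t'$ with $\xi(t')=k$, and write $J=E(Z-k)^+=\int_{t'}^\infty se^{-t}dt$.

(i) For the lower bound, use the one-jump model with $j=s$, $\beta=s$ before $t'$, and $\beta=0$ afterwards. For the upper bound, apply Lemma 1 with $f=s$, $\zeta=\xi$ and $c=1$. We have

$$(\max_nx_n-k)^+\le\big(\max_n(x_n-q_n)-\xi(\tau)\big)^++(q_N-m)^+. \tag{11}$$

So $\psi_\tau(y)+(y-m)^+$ is a hedge, and by (5) and (9) it costs at most $eJ$.

(ii) The payoff is a finite positive combination of the functions $(\pm x-k)^+$ with $k\ge0$. The upper bound follows from (i) and symmetry. For the lower bound it suffices to find one model in which the value $A$ of the call struck at $k$ is at least $J/24$, for all $k\ge0$ at once.

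Take $j=s$ and $\beta(t)=s(t-1)$, with $\beta=0$ on $[0,1)$. The pre-jump price at $t\ge1$ is $\xi(t-1)$. Counting only upward jumps after $t'+1$ gives

$$2A\ge\int_{t'+1}^\infty\big(s(t)-s(t-1)\big)e^{-t}dt\ge(1-e^{-1})\big(J-e^{-t'}s(t'+1)\big).$$

Jensen's inequality on the event $T>t'+3$ gives

$$A\ge e^{-t'-3}\big(\xi(t'+2)-k\big)\ge e^{-t'-3}s(t'+1).$$

Therefore $J\le\big(2/(1-e^{-1})+e^3\big)A\le24A$.

(iii) The positions in Proposition 2 are Borel functions of the past with values in $[0,1]$, so their gains along $M$ have mean zero. The hedge in (i) thus gives (10) for $\Phi(x)=(x-k)^+$. A general $\Phi$ is a positive mixture of these functions. □

In (10), $Z$ cannot be replaced by $\lambda Z$ with $\lambda<1$, whatever constant replaces $e$. Indeed, fine samples of the crash model with $s\equiv1$ have square function at most $1+\delta$, while $E(\max M-k)^+$ approaches $e^{-k}$.

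### 2.5. Price bounds for calls and puts

From now on we work in the log model. The following is our main result.

**Proposition 4.** *For every $P$ and $K>0$,*

$$K\int_{t_K}^\infty\tanh\frac{s(t)}2\,e^{-t}dt\ \le\ C(K|P)\ \le\ \Lambda\,K\int_{t_K}^\infty\big(e^{s(t)}-1\big)e^{-t}dt, \tag{12}$$

*where $\Lambda=e^{1+s(t_K)}$ if $K\ge1$ and $\Lambda=e^2$ if $K<1$. The upper bound is achieved with a nondecreasing variance claim. If $Q\le\bar q$, the ratio of the two bounds is at most $\Lambda(1+e^{\bar q})$.*

**Proof.** The lower bound is Proposition 1. The last statement follows from $(e^y-1)/\tanh(y/2)=1+e^y$.

*Calls.* Let $H_n=\max(K,S_0,\dots,S_n)$ and $d_n=\ln(H_n/H_{n-1})$. Then $0\le d_n\le|r_n|$ and $\sum d_n=(\max_nx_n-\ln K)^+$. The process $F_n=S_n(1-K/H_n)$ starts at zero, dominates $(S_n-K)^+$, and satisfies

$$F_n-F_{n-1}=(1-K/H_{n-1})(S_n-S_{n-1})+K\rho(d_n).$$

The first term is a trading gain, so it suffices to hedge $K\sum\rho(d_n)$.

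Choose $\tau,m$ as in (8), with $f=s$, $\zeta=\xi$, $c=1$ and $k=\ln K$. Let $\lambda=\rho(m)/m$, with $\lambda=1$ if $m=0$. Since $\lambda\ge1$, inequality (3) applies to the function $(\rho(y)-\lambda y)^+$, which vanishes exactly on $[0,m]$. Together with (11), this gives

$$\sum_n\rho(d_n)\le\lambda\sum_nd_n+\big(\rho(q_N)-\lambda q_N\big)^+\le\lambda\big(\max_n(x_n-q_n)-\xi(\tau)\big)^++\big(e^{q_N}-e^m\big)^+.$$

By Proposition 2, the call is therefore hedged by

$$K\big[\lambda\psi_\tau(y)+(e^y-e^m)^+\big]. \tag{13}$$

For $y\ge m$ we have $\lambda g(y)\le\lambda y\le\rho(y)$. Hence the cost of (13) is at most

$$K\int_\tau^\infty\big[2\rho(s)-\rho(m)\big]e^{-t}dt\le eK\int_{t'}^\infty\rho(s)e^{-t}dt, \tag{14}$$

where $t'\ge\tau$ solves $\int_\tau^{t'}\rho(s)=\rho(m)$. Here we applied (9) to $f(t)=\rho(s(\tau+t))$, with $c=1$, $k=\rho(m)$ and the pair $(0,\rho(m))$.

If $t'\ge t_K$ we are done. Otherwise $\tau<t_K$, so $m=\int_\tau^{t_K}g(s)>0$ and $y=s(t')\ge m$. On $[\tau,t']$ we have $g(s)\ge e^{-y}\rho(s)$. Thus

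$$(t_K-t')g(y)\le\int_{t'}^{t_K}g(s)\le m-e^{-y}\rho(m)\le m\,g(y).$$

It follows that $t_K-t'\le m\le s(t_K)$. Because $\rho(s)$ is nondecreasing,

$$\int_{t'}^\infty\rho(s)e^{-t}dt\le e^{t_K-t'}\int_{t_K}^\infty\rho(s)e^{-t}dt.$$

Combining this with (14) proves (12).

*Puts.* Regard $\tilde r_n=-\rho(r_n)$ as a path in the additive model. Gains on this path are gains from trading the stock. By (3), $\tilde q_N\le\rho(q_N)$ and $\sum(e^{r_n}-1-r_n)\le\rho(q_N)$. Hence

$$-x_N=\tilde x_N+\sum_n(e^{r_n}-1-r_n)\le(\tilde x_N-\tilde q_N)+2\rho(q_N).$$

Apply Lemma 1 with $f=\rho(s)$, $\zeta=\int f$, $c=2$ and $k=-\ln K$. Then

$$(K-S_N)^+\le K(-x_N-k)^+\le K\big(\tilde x_N-\tilde q_N-\zeta(\tau)\big)^++2K\big(\rho(q_N)-m\big)^+.$$

Hedge the first term by the additive case of Proposition 2, with quantile function $\rho(s)$. The resulting claim is nondecreasing, so we may evaluate it at $\rho(q_N)$ in place of $\tilde q_N$. By (5) and (9), the total cost is at most $e^2K\int_{t_K}^\infty\rho(s)e^{-t}dt$. □

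## 3. Tighter bounds and the limits of variance hedging

### 3.1. Smooth variance distributions

The constants in Proposition 4 have to cover distributions with arbitrary gaps and spikes. When the quantiles rise gradually, a different strategy does much better. It evaluates a convex function along a tangent line, a device we adapt from Burkholder (1988) and Stolyarov et al. (2022).

Define $h$ by $\cosh(h(q)/2)=e^{q^2/8}$. Then $h(q)=q+q^3/48+O(q^5)$ for small $q$.

**Proposition 5.** *Let $K\ge1$, and let $\bar s\ge h(s)$ be positive and nondecreasing. Define $\tau$ by $\int_0^\tau g(\bar s)=\ln K$, and put $m=\bar s(\tau)$. Suppose that $\bar s$ is absolutely continuous on $[0,\tau]$, with $\bar s'\le(1-e^{-2\bar s})/2$ there. Then*

$$C(K|P)\le K\int_\tau^\infty\left[\tanh\frac m2+\frac{\cosh\bar s(t)-\cosh m}{(1+e^{-m})\sinh m}\right]e^{-t}dt. \tag{15}$$

*The bound is achieved with a nondecreasing variance claim.*

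**Proof.** *Elementary portfolios.* Define $y_n\ge0$ by $\cosh(y_n/2)=\prod_{i\le n}\cosh(r_i/2)$. Then $|r_n|\le y_n\le h(q_n)$. For $z>0$ let

$$D_z(S,y)=\sqrt z+S/\sqrt z-2\sqrt S\cosh(y/2).$$

This is nonnegative exactly when $|\ln(S/z)|\ge y$. Note that $\sqrt{S_n}\cosh(y_n/2)=\prod_{i\le n}(1+e^{r_i})/2$ is the wealth from keeping half of one's money in the stock. So $D_z(S_n,y_n)$ is the value of a self-financing portfolio.

Hold this portfolio in period $n$ if and only if $S_{n-1}e^{y_{n-1}}>z$. The gain is then at least the increment of $D_z(S_n,y_n)1\{S_ne^{y_n}>z\}$. To see this, note that when the indicator switches off, the new value of $D_z$ is nonnegative. When it switches on, $S_ne^{-y_n}\le S_{n-1}\le z<S_ne^{y_n}$, so the new value is nonpositive.

*Mixing them.* Extend $\bar s$ to $t<0$ by the constant $\bar s(0)$. Put $z(t)=\exp\int_0^tg(\bar s)$ and $\alpha=1/(1+e^{-m})$. Define $u$ on $[0,K]$ by

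$$u(0)=0,\qquad z(t)\,u'(z(t))=\alpha Ke^{t-\tau}\quad(t\le\tau).$$

Let $\mu(z)=2z^{3/2}u''(z)$. Differentiating gives

$$\mu(z(t))=\frac{2\alpha Ke^{t-\tau}}{\sqrt{z(t)}\,\rho(\bar s(t))},\qquad\frac d{dt}\ln\mu(z(t))=1-\frac{g(\bar s)}2-\frac{\bar s'}{g(\bar s)}\ge0,$$

by the slope condition. Extend $u$ beyond $K$ by holding $\mu$ at its value $\mu(K)=\sqrt K/\sinh m$. Near zero, $\mu$ is a multiple of a power of $z$ with exponent above $1/2$, so the integrals below converge.

We have $u(p)=\int_{z<p}D_z(p,0)\,d\mu(z)$, since the two sides have the same second derivative and vanish to first order at zero. Also, $D_z(S,y)$ is the value at $S$ of the tangent to $D_z(\cdot,0)$ at $p=Se^y$. Therefore

$$B(S,y):=\int_{z<Se^y}D_z(S,y)\,d\mu(z)=u(p)-g(y)\,p\,u'(p),\qquad p=Se^y.$$

Mixing the elementary strategies with weights $d\mu$ yields $G_N\ge B(S_N,y_N)-u(1)$.

*The shortfall.* Integrating over all $z$ instead, and using $\int z^{-1/2}d\mu=\alpha+1/\sinh m=1/g(m)$, gives

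$$\bar B(S,y)=a_0+\frac S{g(m)}-\frac{2\sqrt{KS}\cosh(y/2)}{\sinh m}$$

for a constant $a_0$. We have $B\le\bar B$, with equality if $Se^y\ge K$. Define

$$\ell(y)=\sup_S(-B),\qquad\ell_0(y)=\sup_S(-\bar B),\qquad\ell_1(y)=\sup_S(S-K-\bar B).$$

Then $\ell$ is nondecreasing, $\ell_0\le\ell$, and $(S-K)^+-B\le\max(\ell,\ell_1)$. Maximizing quadratics in $\sqrt S$, we find

$$\ell_1(y)=\frac{K\rho(m)\cosh^2(y/2)}{\sinh^2m}-K-a_0,\qquad\ell_1(y)-\ell_0(y)=K\left[\frac{\cosh^2(y/2)}{\cosh^2(m/2)}-1\right].$$

Along $p=z(t)$ with $t\le\tau$, the derivative of $-B$ in $t$ is

$$\alpha Ke^{t-\tau}\big(g(y)-g(\bar s(t))\big). \tag{16}$$

If $y\le m$, then $\ell_1\le\ell_0\le\ell$. If $y\ge m$, then (16) is nonnegative, so the supremum defining $\ell$ may be restricted to $p\ge K$, and $\ell=\ell_0\le\ell_1$. All three functions agree at $m$. Consequently

$$(S-K)^+-B(S,y)\le\ell(\min(y,m))+\alpha K\frac{(\cosh y-\cosh m)^+}{\sinh m}. \tag{17}$$

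*The cost.* Suppose $\bar s(0)\le y\le m$. The minimum of $\bar B(\cdot,y)$ occurs at some $S\le Ke^{-m}$, so on $p\ge K$ the function $-B$ is largest at $p=K$. By (16), on $p\le1$ it is largest at $p=1$. Integrating (16) over $[0,\tau]$ now gives $u(1)+\ell(y)\le\alpha K\bar\psi(y)$, where $\bar\psi$ is (4) with $\bar s$ in place of $s$.

By (17), the call is hedged by

$$\alpha K\left[\bar\psi(\min(y,m))+\frac{(\cosh y-\cosh m)^+}{\sinh m}\right],\qquad y=\max\big(h(q_N),\bar s(0)\big).$$

When $q_N=s(T)$ we have $y\le\bar s(T)$. Applying (5) to the function $\min(\bar s,m)$ gives $E\bar\psi(\min(\bar s(T),m))=g(m)e^{-\tau}$. Since $\alpha g(m)=\tanh(m/2)$, (15) follows. □

A nondecreasing hedge $\psi$ shows that cash $\psi(q)$ covers all paths with $q_N\le q$. Taking $Q\equiv q>0$ and $\bar s\equiv h(q)$, we obtain for $K\ge1$

$$K^{-1/\rho(q)}\tanh\frac q2\ \le\ V^*(1,K,q^2)\ \le\ K^{-1/\rho(h(q))}\tanh\frac{h(q)}2. \tag{18}$$

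The left inequality is DKM's Proposition 10. The right one is an analytic counterpart to their numerical finding that it is nearly exact. For example, $h(0.5)\approx0.5026$.

### 3.2. Comparison with the averaging formula

**Proposition 6.** *Formula (1) is not an upper bound on arbitrage-free call prices.*

*(i) Let $Q=q>0$ with probability $\delta$ and $Q=0$ otherwise. For small $\delta$, some one-jump model values the at-the-money call at more than twice (1).*

*(ii) Suppose that*

$$I=\int_0^\infty e^{-y}\ln\frac1{P(Q>y)}\,dy<\infty. \tag{19}$$

*Then $V(K)\to e^{-I}>0$ as $K\to\infty$, whereas $\int V^*(1,K,\lambda^2q^2)\,dP(q)\to0$ for every $\lambda>0$.*

**Proof.** (i) Let $e^{-t_1}=1-\delta$. Take $j=q$ and $\beta=-\rho(q)$ before $t_1$, and $j=\beta=0$ afterwards. The stock is a bounded martingale, so the call and the put struck at 1 have the same value. That value is at least

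$$(1-\delta)\big(1-(1-\delta)^{\rho(q)}\big)=\delta\rho(q)+O(\delta^2).$$

By (18), formula (1) is at most $\delta\sqrt{1-e^{-q^2/4}}\le\delta q/2$. Since $\rho(q)>q$, the claim follows.

(ii) The set $\{t:s(t)\le y\}$ has length $-\ln P(Q>y)$, so $I=\int_0^\infty e^{-s(t)}dt$. In particular $s(t)\to\infty$. From (2),

$$V(K)=\exp\Big(-\int_0^{t_K}e^{-s(t)}dt\Big)\,E\big[\tanh(s(T)/2)\mid T>t_K\big]\to e^{-I}.$$

The last assertion follows from (18), the bound $V^*\le1$, and dominated convergence. □

Condition (19) holds whenever $-\ln P(Q>y)$ grows at most polynomially, as it does for gamma and lognormal variance. For such distributions the variance market cannot exclude a bubble: however high the strike, some consistent model values the call at a fixed fraction of the stock price.

The failure also matters at ordinary strikes. Table 2 evaluates the formulas numerically for $Q=0.2+0.05T$. The third column uses (18) for $V^*$, and the last uses $\bar s=h(s)$. The true cost lies between the last two columns.

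**Table 2.** Call values per \$100 of stock.

| $t_K$ | Strike | Averaging formula (1) | Lower bound (2) | Upper bound (15) |
|---|---|---|---|---|
| 1 | 122.3 | 6.2 | 6.69 | 7.15 |
| 2 | 155.5 | 2.8 | 3.64 | 3.86 |
| 4 | 280.6 | 0.45 | 1.14 | 1.20 |

### 3.3. Comparison with Merton's bound

Without a variance market, the best upper bound on a call is the stock price (Merton, 1973). We can say exactly when the variance market improves on it.

**Proposition 7.** *For every $K\ge1$, $C(K|P)<1$ if and only if $Ee^Q<\infty$.*

**Proof.** Suppose $Ee^Q<\infty$. For $0<\eta<1$ we have $\eta\ln(S/\eta)-\eta^2S\le\min(S,1)$ for all $S>0$. Hence

$$(S_N-K)^+\le(1+\eta^2)S_N+\eta\ln\eta-\eta x_N.$$

By (3), $-x_N\le-\sum\rho(r_n)+e^{q_N}-1-q_N$. Therefore

$$C(K|P)\le1+\eta^2+\eta\ln\eta+\eta E(e^Q-1-Q),$$

which is less than 1 for small $\eta$.

Now suppose $Ee^Q=\infty$, and fix $\delta\in(0,1)$ and $L>0$. Choose a bounded interval $U$ with $P(U)\le\delta$ and $E[\rho(Q);Q\in U]\ge L$. Let $e^{-t_1}=1-P(U)$. Arrange $j$ so that it takes the values in $U$ before $t_1$, and the other values in increasing order afterwards. Set $\beta=-\rho(j)$ before $t_1$ and $\beta=0$ afterwards.

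The terminal price $S$ has mean one, and $E[S\mid T>t_1]\le e^{-L}$. The call is thus worth $1-E\min(S,K)\ge1-K\delta-e^{-L}$. Apply Proposition 1, and let $\delta\to0$ and $L\to\infty$. □

In particular, when realized volatility is lognormal, a complete variance market does nothing to lower the cost of super-replicating a call. This also shows that the exponential growth of the integrand on the right of (12) is needed.

## 4. Concluding remarks

Variance prices do restrict option prices without any model for the stock, but the restriction is not an average of fixed-variance bounds. It depends on the accumulated quantiles of volatility, because low-variance paths can finance the drift of high-variance ones.

**Relevance for trading.** Each upper bound comes with an explicit portfolio, made of a static variance claim and a dynamic stock position that does not depend on the number of trading dates. The slope condition in Proposition 5 concerns observed variance prices, so it can be checked when the hedge is set up.

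**Worst-case price paths.** A single jump is exactly the worst case for calls on $\max_n(x_n-q_n)$. For additive calls it is the worst case up to a factor $2e$. For calls in the log model it is the worst case up to the factors in (12) and (15).

**Future research.** The exact value of $C(K|P)$ remains open, as does the best constant in (10). In the log model the gap in (12) widens when the relevant quantiles of volatility are large, and we do not know whether paths with several jumps then do substantially better than paths with one.

## References

Azéma, J., Yor, M., 1979. Une solution simple au problème de Skorokhod. Séminaire de Probabilités XIII, 90–115.

Bayraktar, E., Miller, C.W., 2019. Distribution-constrained optimal stopping. Math. Finance 29, 368–406.

Beiglböck, M., Eder, M., Elgert, C., Schmock, U., 2018. Geometry of distribution-constrained optimal stopping problems. Probab. Theory Relat. Fields 172, 71–101.

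Beiglböck, M., Siorpaes, P., 2015. Pathwise versions of the Burkholder–Davis–Gundy inequality. Bernoulli 21, 360–373.

Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pac. J. Math. 6, 1–8.

Burkholder, D.L., 1988. Sharp inequalities for martingales and stochastic integrals. Astérisque 157–158, 75–94.

Burkholder, D.L., Davis, B.J., Gundy, R.F., 1972. Integral inequalities for convex functions of operators on martingales. Proc. Sixth Berkeley Symp. Math. Statist. Probab. 2, 223–240.

DeMarzo, P.M., Kremer, I., Mansour, Y., 2016. Robust option pricing: Hannan and Blackwell meet Black and Scholes. J. Econ. Theory 163, 410–434.

Dubins, L.E., Gilat, D., 1978. On the distribution of maxima of martingales. Proc. Am. Math. Soc. 68, 337–338.

Hannan, J., 1957. Approximation to Bayes risk in repeated play. In: Contributions to the Theory of Games 3. Princeton University Press, 97–139.

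Hart, S., Mas-Colell, A., 2000. A simple adaptive procedure leading to correlated equilibrium. Econometrica 68, 1127–1150.

Hobson, D., 1998. Robust hedging of the lookback option. Finance Stoch. 2, 329–347.

Hobson, D., Klimmek, M., 2012. Model-independent hedging strategies for variance swaps. Finance Stoch. 16, 611–649.

Jiao, Y., Sukochev, F., Wu, L., Zanin, D., 2023. Distributional inequalities for noncommutative martingales. J. Funct. Anal. 284. arXiv:2103.08847.

Merton, R.C., 1973. Theory of rational option pricing. Bell J. Econ. Manag. Sci. 4, 141–183.

Mykland, P., 2000. Conservative delta hedging. Ann. Appl. Probab. 10, 664–683.

Osękowski, A., 2005. Two inequalities for the first moments of a martingale, its square function and its maximal function. Bull. Pol. Acad. Sci. Math. 53, 441–449.

Pittenger, A.O., 1979. Note on a square function inequality. Ann. Probab. 7, 907–908.

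Rakhlin, A., Sridharan, K., 2017. On equivalence of martingale tail bounds and deterministic regret inequalities. Proc. 30th Conference on Learning Theory.

Stolyarov, D., Vasyunin, V., Zatitskiy, P., Zlotnikov, I., 2022. Sharp moment estimates for martingales with uniformly bounded square functions. Math. Z. 302. arXiv:2102.11568.

Tammelin, O., 2014. Solving large imperfect information games using CFR+. arXiv:1407.5042.
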